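# Tight Rates for Joint Empirical and Population Stationarity in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small an algorithm can make the gradients of the empirical risk and the population risk *at the same point*. For Lipschitz, smooth and convex losses on $\mathbb R^d$, an $(\varepsilon,\delta)$-differentially private (DP) algorithm with $n$ samples can bring either gradient alone to $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\big)$. We show that the optimal rate for both together is

$$\tilde\Theta\Big(\frac{\sqrt d}{n\varepsilon}+\min\Big\{\frac{d^{1/4}}{\sqrt n},\Big(\frac\kappa n\Big)^{1/3}\Big\}\Big),$$

where $\kappa\gtrsim\log n$ bounds the product of the smoothness and the initial suboptimality. Without privacy, the optimal rate is $\tilde\Theta(\min\{d^{1/4}/\sqrt n,\,n^{-1/3}\})$. Thus privacy can force gradients to generalize polynomially worse. Both results follow from matching bounds on the generalization gap of the gradient at each level of accuracy. For generalized linear models (GLMs), convex or not, we show that the optimal dimension-independent rate is $\tilde\Theta(n^{-1/3}+(n\varepsilon)^{-1/2})$. The $n^{-1/3}$ lower bound holds for every algorithm, already for Huber regression. It implies that the empirical and population guarantees for GLMs stated by Arora et al. (2023) cannot both hold.

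## 1 Introduction

The usual way to prove a population guarantee is to optimize the empirical risk and then bound a generalization gap. For the excess risk of convex losses this approach loses nothing. A stable algorithm attains the optimal statistical rate on both risks at once, with or without differential privacy [BE02, BFTT19].

Arora, Bassily, González, Guzmán, Menart and Ullah [ABG+23] studied the corresponding questions for the norm of the gradient. For convex losses they found the optimal private population rate, $\tilde\Theta\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\big)$. For GLMs they stated dimension-independent rates on both risks for a single output, through a uniform convergence bound for gradients. It is natural to ask whether their optimal convex rate can also be made to hold on both risks. We show that it cannot, and we determine how much is lost.

### 1.1 Contributions

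We call the larger of the two expected gradient norms the *joint error*. We call the expected norm of the difference of the two gradients the *gap*. Table 1 lists the optimal joint errors.

Our first results concern convex losses. Suppose an algorithm has error $\alpha$ on one of the two risks. Up to logarithmic factors and an additive $O(\alpha)$, the smallest gap it can have is

$$\min\Big\{\frac{\sqrt d}{n\alpha},\frac1{n\alpha^2}\Big\}\ \text{ without privacy,}\qquad \min\Big\{\frac{\sqrt d}{n\alpha},\frac\kappa{n\alpha^2}\Big\}\ \text{ with privacy}$$

(Theorems 1–3). In particular, when $d\ge n$, every algorithm with population error $\tilde O(1/\sqrt n)$ has empirical error $\tilde\Omega(1)$ in the worst case. No analysis that bounds the empirical gradient and adds a generalization term can then give the optimal rate.

The two expressions separate private from non-private algorithms. Take $d=n$, $\varepsilon=1$ and $\kappa=n$. Privacy is free for the population risk alone, whose optimal rate is $\tilde\Theta(n^{-1/2})$. Yet it raises the optimal joint error from $\tilde\Theta(n^{-1/3})$ to $\tilde\Theta(n^{-1/4})$.

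We then turn to GLMs. We prove that error $\alpha$ on either risk forces a gap of $\Omega(1/(n\alpha^2))$ for Huber regression (Theorem 5). Noisy gradient descent matches this bound, even for nonconvex GLMs (Theorem 4). The lower bound contradicts the pair of GLM guarantees in [ABG+23], and Section 4 identifies the step of their proof that fails.

| Setting | Algorithms | Optimal joint error | Previous lower bound [ABG+23] |
|---|---|---|---|
| Convex | All | $\frac{d^{1/4}}{\sqrt n}\wedge\frac1{n^{1/3}}$ (Cor. 1) | $\frac1{\sqrt n}$ |
| Convex | DP | $\frac{\sqrt d}{n\varepsilon}+\Big(\frac{d^{1/4}}{\sqrt n}\wedge\big(\frac\kappa n\big)^{1/3}\Big)$ (Cor. 1) | $\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}$ |
| GLM, any dimension | All | $\frac1{n^{1/3}}$ (Cor. 2) | $\frac1{\sqrt n}$ |
| GLM, any dimension | DP | $\frac1{n^{1/3}}+\frac1{\sqrt{n\varepsilon}}$ (Cor. 2) | $\frac1{\sqrt n}$ |

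*Table 1. Each rate in the third column is both an upper and a lower bound, up to logarithmic factors. We write $a\wedge b=\min\{a,b\}$.*

### 1.2 Our Techniques

The lower bounds draw the data distribution from a conjugate prior whose weight equals that of $M\approx\alpha^{-2}$ samples. For statistics with a linear posterior mean, the expected difference between sample and population is then exactly $M/n$ times the expected difference between population and prior. This is a form of the fingerprinting lemma [DSS+15, SU17, Nar23].

Fingerprinting shows that an accurate output is correlated with the sample. To obtain a gap in the gradient, the loss must measure this correlation without knowing the distribution. It must also leave the algorithm no way to cancel the measurement. We use one intercept coordinate for this purpose. Stationarity in the other coordinates forces the correlation. Stationarity in the intercept forces it to center the tracing scores of [DSS+15]. The sample scores and the population scores have different means, so no intercept centers both.

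A Lipschitz loss has to clip these scores. A non-private algorithm can exploit the clipping by relying on only about $\alpha^{-2}$ samples, each of which receives a very large score. A private algorithm cannot give any sample a much larger score than a fresh point receives. Its whole correlation therefore appears in the gradient, which explains the separation.

The upper bounds use known tools. For convex losses we run a noisy proximal method in the spirit of recursive regularization [AZ18, FSS+19, ABG+23]. We control its gap through noise, regularization or subsampling. The lower bounds show that each of these is optimal in some range.

### 1.3 Related Work

Foster, Sekhari and Sridharan [FSS18] proved uniform convergence of gradients for GLMs, with polynomial dependence on the radius. Lei [Lei23] bounded the gap by stability. Areces, Duchi and Sommers [ADS26] obtained stationarity and a gap of order $\sqrt{d/n}$ without smoothness. They also gave a lower bound for the population risk alone in that setting. Lowy, Ullman and Wright [LUW24] improved the private nonconvex rates of [ABG+23] and applied its GLM reduction.

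Several works exhibit a large gap for particular algorithms. The closest to ours is by Bai, Mei, Wang and Xiong [BMWX21]. They show that quantile regression under-covers by order $d/n$, and coverage error is a derivative in the intercept. For function values, one-pass SGD can underfit [KLMS22], and all sufficiently accurate empirical minimizers can overfit [BL26]. In those two settings other algorithms do well on both risks. Our bounds apply to every algorithm.

Accurate learners can be forced to memorize their data [Fel20]. In stochastic convex optimization, Attias et al. [ADH+24] show this for order $\alpha^{-2}$ samples. Their conclusion concerns an outside attacker and does not imply a gap in the loss being optimized. Finally, privacy implies generalization [DFH+15, BNS+16], and the resulting $O(\varepsilon)$ bound is tight for specially designed mechanisms [BNS+16]. Theorem 3 gives a convex problem on which it is tight, up to logarithms, for every private algorithm of optimal accuracy.

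## 2 Preliminaries

The loss $f(\cdot;x):\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $L_1$-smooth for every data point $x$. For a distribution $Q$ we write $F(w;Q)=\mathbb E_{x\sim Q}f(w;x)$, and likewise $q(w;Q)$ for other functions $q(w;x)$. We identify a dataset $S\sim\mathcal D^n$ with its empirical distribution. The letters $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors in $n,d,\kappa,1/\delta$. The Huber function is $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. Its derivative $h$ clips its argument to $[-1,1]$.

**Joint stationarity.** Let $\bar w=\mathcal A(S)$ and $G=\nabla F(\bar w;S)-\nabla F(\bar w;\mathcal D)$. For a family $\mathcal P$ of distributions, define

$$\alpha_{\rm emp}=\sup_{\mathcal D\in\mathcal P}\mathbb E\|\nabla F(\bar w;S)\|,\qquad \alpha_{\rm pop}=\sup_{\mathcal D\in\mathcal P}\mathbb E\|\nabla F(\bar w;\mathcal D)\|,\qquad \mathrm{gap}=\sup_{\mathcal D\in\mathcal P}\mathbb E\|G\|.$$

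The joint error is $\max\{\alpha_{\rm emp},\alpha_{\rm pop}\}$. By the triangle inequality,

$$|\alpha_{\rm emp}-\alpha_{\rm pop}|\le\mathrm{gap}\le\alpha_{\rm emp}+\alpha_{\rm pop}.\tag{1}$$

Optimal rates refer to the worst loss in a class. The algorithm knows the loss, and the lower bounds allow it unlimited computation.

**Convex problems.** Each $f(\cdot;x)$ is convex. The family $\mathcal P$ consists of all $\mathcal D$ with $L_1F_0\le\kappa$, where $F_0=F(0;\mathcal D)-\inf_wF(w;\mathcal D)$. Replacing $f(w;x)$ by $L_1f(w/L_1;x)$ preserves the gradient values and $\kappa$, so the upper bounds assume $L_1=1$.

**Generalized linear models.** Here $f(w;(x,y))=\phi_y(\langle w,x\rangle)$ with $\|x\|\le1$. Each $\phi_y$ is nonnegative, $1$-Lipschitz and $1$-smooth, with $\phi_y(0)\le1$. It need not be convex. The family $\mathcal P$ contains all distributions on the data domain.

**Differential privacy [DMNS06].** Two datasets are neighbors if they differ in one point. An algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. It is *$\tau$-TV-stable* if it is $(0,\tau)$-DP. Every $(\varepsilon,\delta)$-DP algorithm is $(\varepsilon+\delta)$-TV-stable.

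We use the following facts about zero-concentrated DP (zCDP) [BS16]. Adding $\mathcal N(0,s^2I)$ to a query of sensitivity $\Delta$ is $\frac{\Delta^2}{2s^2}$-zCDP, and the parameters add under adaptive composition. An $\omega$-zCDP algorithm is $(\omega+2\sqrt{\omega\log(1/\delta)},\delta)$-DP. By Pinsker's inequality it is also $\sqrt{\omega/2}$-TV-stable.

The next lemma collects the generalization bounds we need. Part (a) is standard, and part (c) is due to [Lei23]. Appendix B proves all three parts.

**Lemma 1.** *Fix a distribution $\mathcal D$.*

*(a) If $\mathcal A$ is $\tau$-TV-stable and $q$ takes values in an interval of length $L$, then $|\mathbb E[q(\bar w;S)-q(\bar w;\mathcal D)]|\le L\tau$.*

*(b) If $\mathcal A$ is $\tau$-TV-stable, then $\mathbb E\|G\|\le4\tau+5/\sqrt n$.*

*(c) If $L_1=1$ and $\|\mathcal A(S)-\mathcal A(S')\|\le\beta$ for all neighbors and every fixing of the algorithm's randomness, then $\mathbb E\|G\|\le4\beta+1/\sqrt n$.*

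## 3 Joint Stationary Points in the Convex Setting

### 3.1 Algorithm

Algorithm 1 takes noisy proximal steps and doubles the regularization after each one. We call the risk on which it guarantees error $\alpha$ the *target risk*. The choice of batches determines the target.

> **Algorithm 1: Noisy Proximal Method**
>
> **Input:** batches $B_1,\dots,B_K$ taken from $S$, regularization $\lambda_1$, noise level $s$.
>
> 1. Set $w_0=0$.
> 2. For $j=1,\dots,K$, set $\lambda_j=2^{j-1}\lambda_1$, draw $\xi_j\sim\mathcal N(0,s^2I_d)$, and let
> $$w_j=\arg\min_w\Big\{F(w;B_j)+\frac{\lambda_j}2\|w-w_{j-1}\|^2\Big\}+\frac{\xi_j}{\lambda_j}.$$
> 3. Return $\bar w=w_K$.

**Theorem 1 (Upper bounds).** *Let $\kappa\ge1$, $\alpha\le1$ and $K=1+\lceil\log_2(64\kappa/\alpha^2)\rceil$, and suppose $\alpha\ge16K/\sqrt n$. For either target risk, Algorithm 1 has two parameter settings with error at most $\alpha$ on that risk and the following properties.*

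1. *(Large batches) We have $\mathrm{gap}=\tilde O\big(\frac1{\sqrt n}+\min\big\{\frac{\sqrt d}{n\alpha},\frac\kappa{n\alpha^2}\big\}\big)$. For $\varepsilon\le1$ and $\delta\le1/2$, the algorithm is $(\varepsilon,\delta)$-DP whenever $\alpha\ge CK^{3/2}\sqrt{d\log(1/\delta)}/(n\varepsilon)$.*
2. *(Small batches) We have $\mathrm{gap}=\tilde O\big(\frac1{\sqrt n}+\frac1{n\alpha^2}\big)$.*

The proof is in Appendix B.

### 3.2 Lower Bounds

The first lower bound matches the better of the two settings in Theorem 1.

**Theorem 2 (All algorithms).** *Let $d\ge2$, $\kappa\ge C\log n$ and $n^{-1/2}\le\alpha\le c$. There is a convex problem on which every algorithm with $\min\{\alpha_{\rm emp},\alpha_{\rm pop}\}\le\alpha$ satisfies*

$$\mathrm{gap}\ge c\min\Big\{\frac{\sqrt d}{n\alpha},\frac1{n\alpha^2}\Big\}.$$

The second shows that no private algorithm can obtain the benefit of small batches.

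**Theorem 3 (Private algorithms).** *Let $d,\kappa,\alpha$ be as in Theorem 2. Let $\varepsilon>0$, $\delta\le1/n$ and $\ell=\varepsilon+\log(2n)$. There is a convex problem on which every $(\varepsilon,\delta)$-DP algorithm with $\min\{\alpha_{\rm emp},\alpha_{\rm pop}\}\le\alpha$ satisfies*

$$\mathrm{gap}\ge c\min\Big\{\frac{\sqrt{d/\ell}}{n\alpha},\frac\kappa{n\alpha^2\log n}\Big\}-3\alpha\qquad\text{and}\qquad\varepsilon+\delta\ge c\,\frac{\sqrt{d/\ell}}{n\alpha}.$$

The second inequality is the familiar cost of private mean estimation. The first depends on $\varepsilon$ only through $\ell$, so raising $\varepsilon$ from $1$ to $\log n$ changes it only by a constant. At the optimal accuracy $\alpha=\tilde\Theta(\sqrt d/(n\varepsilon))$, and for large $\kappa$, it reads $\mathrm{gap}\ge\tilde\Omega(\varepsilon)-3\alpha$. This matches Lemma 1(b). Both theorems are proved in Appendix A.

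**Corollary 1.** *Let $d\ge2$ and $\kappa\ge C\log n$. The optimal joint error for convex problems is*

$$\tilde\Theta\Big(\min\Big\{\frac{d^{1/4}}{\sqrt n},\frac1{n^{1/3}}\Big\}\Big).$$

*Among $(\varepsilon,\delta)$-DP algorithms with $0<\delta\le1/n\le\varepsilon\le1$, it is*

$$\tilde\Theta\Big(\min\Big\{1,\ \frac{\sqrt d}{n\varepsilon}+\min\Big\{\frac{d^{1/4}}{\sqrt n},\Big(\frac\kappa n\Big)^{1/3}\Big\}\Big\}\Big).$$

## 4 Generalized Linear Models

For GLMs, isotropic noise affects each loss only through one inner product. The effect of such structure on noisy gradient descent is well known [SSTT21, MMZ22, ZLT+24]. We combine that analysis with Lemma 1(b).

> **Algorithm 2: Noisy Gradient Descent**
>
> **Input:** dataset $S$, accuracy $\alpha\le1$.
>
> 1. Set $w_0=0$ and $T=\lceil4/\alpha^2\rceil$.
> 2. For $t=0,\dots,T-1$, draw $\xi_t\sim\mathcal N(0,\frac{\alpha^2}2I_d)$ and let $w_{t+1}=w_t-\nabla F(w_t;S)-\xi_t$.
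> 3. Return a uniformly random point among $w_0,\dots,w_{T-1}$.

**Theorem 4 (Upper bound).** *For every GLM, Algorithm 2 has $\alpha_{\rm emp}\le\alpha$ and $\mathrm{gap}\le\frac{13}{n\alpha^2}+\frac5{\sqrt n}$. For $\varepsilon\le1$ and $\delta\le1/2$, it is $(\varepsilon,\delta)$-DP whenever $\alpha^2\ge C\sqrt{\log(1/\delta)}/(n\varepsilon)$.*

**Theorem 5 (Lower bound).** *Let $\alpha\ge n^{-1/2}$, and let $k$ be an integer with $1\le k\le10^{-8}\alpha^{-2}$. Consider the loss $H(\langle w,x\rangle-y)$. There is a data domain of $2k$ points, with labels in $\{0,\frac12\}$ and features of rank $k$ in the unit ball of $\mathbb R^{k+1}$, on which every algorithm with $\min\{\alpha_{\rm emp},\alpha_{\rm pop}\}\le\alpha$ satisfies*

$$\mathrm{gap}\ge\frac k{60n}.$$

*If the algorithm is $(\varepsilon,\delta)$-DP, then also $\varepsilon+\delta\ge k/(80n)$.*

**Corollary 2.** *In unrestricted dimension, the optimal joint error for GLMs is $\Theta(n^{-1/3})$. Among $(\varepsilon,\delta)$-DP algorithms with $0<\delta\le1/n\le\varepsilon\le1$, it is*

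$$\Omega\Big(\frac1{n^{1/3}}+\frac1{\sqrt{n\varepsilon}}\Big)\qquad\text{and}\qquad O\Big(\frac1{n^{1/3}}+\frac{\log^{1/4}(1/\delta)}{\sqrt{n\varepsilon}}\Big).$$

*The same rates hold for the subclass of convex GLMs.*

Theorem 5 is proved in Appendix A, and the other two statements in Appendix C.

**Consequences for the Johnson–Lindenstrauss reduction.** At $\varepsilon=1$, Section 6 of [ABG+23] asserts joint error $\tilde O(n^{-2/5})$ for nonconvex GLMs and $\tilde O(n^{-1/2})$ for convex GLMs. By Corollary 2, no algorithm has either guarantee. Theorem 5 also excludes the asserted joint error $\tilde O(n^{-1/2}+(\sqrt k/n)^{2/3})$ at rank $k=n^a$, for every $a\in(\frac12,\frac45)$.

The step that fails is the uniform convergence lemma in Appendix E of [ABG+23]. It asserts that gradients of a GLM converge at rate $O(\log(nR)/\sqrt n)$ uniformly over the ball of radius $R$. Its proof uses a cover of polynomial size. Such a cover can approximate each inner product $\langle w,x_i\rangle$ separately, but not all $n$ of them at once.

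For a direct counterexample, take Huber regression with all labels zero and features uniform on $\{(e_0+e_j)/\sqrt2:1\le j\le2n\}$. Set $w_j=\sqrt2$ for each $j\ge1$ absent from $S$, and set all other coordinates to zero. Then $\|w\|\le2\sqrt n$ and $\nabla F(w;S)=0$, while $\partial_0F(w;\mathcal D)\ge1/(2\sqrt2)$. The population rates for GLMs in [LUW24] are derived through the same reduction, so their proof is affected as well.

**What remains open here.** Our results do not exclude that a different algorithm attains the stated population rates alone. Theorem 5 shows that such an algorithm must have a polynomially larger empirical error. We have also not matched the bound $k/n$ for GLMs of rank $k\ll\alpha^{-2}$.

## A Lower Bounds

In this appendix $\mathcal D$ is drawn from a prior, and expectations include this draw. We make no attempt to optimize constants.

### A.1 A conjugacy identity

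**Lemma 2.** *Let $T$ be a vector-valued function on a finite data domain, and write $T(Q)=\mathbb E_QT$. Suppose that*

$$\mathbb E[T(\mathcal D)\mid S]=\frac{M\,T_0+n\,T(S)}{M+n}$$

*for a number $M>0$ and a vector $T_0$. Then, for every algorithm and every bounded vector-valued function $V$,*

$$\mathbb E\langle V(\bar w),T(S)-T(\mathcal D)\rangle=\frac Mn\,\mathbb E\langle V(\bar w),T(\mathcal D)-T_0\rangle.$$

*Proof.* The vector $n(T(S)-T(\mathcal D))-M(T(\mathcal D)-T_0)$ has mean zero given $S$. Given $S$, the output $\bar w$ is independent of $\mathcal D$. ∎

Suppose $\mathcal D$ is a symmetric Dirichlet vector whose parameters sum to $M$, and let $U$ be the uniform distribution. The hypothesis then holds with $T(x)$ the indicator vector of $x$ and $T_0=U$. Hence, for every bounded $q$,

$$\mathbb E[q(\bar w;S)-q(\bar w;\mathcal D)]=\frac Mn\,\mathbb E[q(\bar w;\mathcal D)-q(\bar w;U)].\tag{2}$$

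### A.2 The convex instance

Let $n^{-1/2}\le\alpha\le10^{-10}$ and $\kappa\ge10^5\log n$. The construction has two parameters, an integer $1\le k\le d-1$ and a radius $0<\rho\le\sqrt k$. Set

$$\eta=10^{-5},\qquad\sigma=\frac{12\alpha}\eta,\qquad M=\frac1{\sigma^2}-1,\qquad\lambda=\frac{20\sigma}\rho,\qquad\gamma=\frac\eta{12}\min\{1,\sigma\sqrt k\}.$$

Then $\sigma\le1/4800$ and $M\ge1/(2\sigma^2)$. Write $w=(t,v)\in\mathbb R\times\mathbb R^k$, and let the loss ignore any further coordinates. For $z$ in the unit ball of $\mathbb R^k$, define

$$f((t,v);z)=\frac14\Big[\frac1\lambda H(\lambda\|v\|)-\langle z,v\rangle+\gamma H\Big(\frac t\gamma+\langle z,v\rangle\Big)\Big].$$

With $u=\lambda v/\max\{1,\lambda\|v\|\}$ and $\theta=t/\gamma$, the gradient is

$$4\,\partial_tf=h(\theta+\langle z,v\rangle),\qquad4\,\nabla_vf=u-z+\gamma\,h(\theta+\langle z,v\rangle)\,z.\tag{3}$$

The loss is convex, $1$-Lipschitz and $L_1$-smooth with $L_1=(\lambda+2/\gamma)/4$. We use two priors.

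- **Sparse prior**, for $2k\le M$. The distribution $\mathcal D$ is a Dirichlet vector on $\{\pm e_1,\dots,\pm e_k\}$ with every parameter equal to $M/(2k)$.
- **Dense prior.** The distribution $\mathcal D$ is a product distribution on $\{\pm1/\sqrt k\}^k$. The probabilities of a positive sign are independent $\mathrm{Beta}(M/2,M/2)$ variables.

Let $\mu=\mathbb E_{\mathcal D}z$ and $\nu(Q)=\sup_{\|a\|\le1}\mathbb E_Q|\langle z,a\rangle|$. By duality, $\|\mathbb E_Q[g(z)z]\|\le\nu(Q)$ whenever $|g|\le1$.

**Lemma 3.** *Parts (a) and (b) hold under both priors, and part (c) holds under the sparse prior.*

*(a) $\mathbb E\|\mu\|^2=\sigma^2$, $\ \mathbb E\|\mu\|\ge\sigma/\sqrt3$, and $\mathbb P(\|\mu\|^2>8\sigma^2\log n)\le\sqrt2/n^2$.*

*(b) $\mathbb E\,\nu(Q)\le1/\sqrt k+2\sigma$ for $Q\in\{S,\mathcal D\}$.*

*(c) $\mathbb E\|\mathcal D-U\|_2^2\le\sigma^2$ and $\mathbb E\|\mu\|_4^4\le6\sigma^4/k$.*

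*Proof.* (a) Let $W=2B-1$ with $B\sim\mathrm{Beta}(M/2,M/2)$. Its even moments are

$$\mathbb EW^{2p}=\prod_{i=0}^{p-1}\frac{1+2i}{M+1+2i}\le(2p-1)!!\,\sigma^{2p}.$$

Under both priors, $\|\mu\|^2$ is an average of variables distributed as $W^2$. For the dense prior these are the variables $k\mu_j^2$. For the sparse prior they are $\langle a,\mu\rangle^2$ with $a\in\{\pm1\}^k$, by the aggregation property of the Dirichlet distribution. Thus $\mathbb E\|\mu\|^2=\sigma^2$, and Jensen's inequality gives $\mathbb E\|\mu\|^{2p}\le(2p-1)!!\,\sigma^{2p}$.

Hölder's inequality now gives $\mathbb E\|\mu\|\ge(\mathbb E\|\mu\|^2)^{3/2}(\mathbb E\|\mu\|^4)^{-1/2}\ge\sigma/\sqrt3$. Summing the moment bounds gives $\mathbb E\exp(\|\mu\|^2/(4\sigma^2))\le\sqrt2$, and Markov's inequality gives the tail bound.

(c) Each of the $2k$ coordinates of $\mathcal D$ has variance at most $\frac1{2k(M+1)}$, which proves the first bound. For the second, let $m=M/(2k)\ge1$. Represent $\mathcal D$ as $2k$ independent $\mathrm{Gamma}(m)$ variables divided by their sum $\Sigma$, which is independent of $\mathcal D$. Then $\Sigma\mu_j$ is a difference of two of these variables and has fourth moment $12m^2+12m$. Hence

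$$\mathbb E\mu_j^4=\frac{12m^2+12m}{M(M+1)(M+2)(M+3)}\le\frac{24m^2\sigma^4}{M^2}=\frac{6\sigma^4}{k^2}.$$

(b) Under the dense prior, $\langle z,a\rangle$ has variance at most $\|a\|^2/k$, so $\nu(\mathcal D)\le1/\sqrt k+\|\mu\|$. Under the sparse prior, Cauchy–Schwarz gives

$$\nu(\mathcal D)\le\sqrt2\,\|\mathcal D\|_2\le1/\sqrt k+\sqrt2\,\|\mathcal D-U\|_2.$$

In both cases $\mathbb E\nu(\mathcal D)\le1/\sqrt k+\sqrt2\sigma$. Symmetrization and the contraction inequality give $\mathbb E\nu(S)\le\mathbb E\nu(\mathcal D)+2/\sqrt n$. Finally, $2/\sqrt n\le\sigma/2$. ∎

Fix an algorithm with $\min\{\alpha_{\rm emp},\alpha_{\rm pop}\}\le\alpha$. Let $Q=S$ if $\alpha_{\rm emp}\le\alpha$, and let $Q=\mathcal D$ otherwise. From now on $t,v,u,\theta$ refer to the output $\bar w$. Define the event $A_0=\{\|u\|\le20\sigma\}$. Since $20\sigma<1$, on $A_0$ we have $v=u/\lambda$ and $\|v\|\le\rho$.

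**Lemma 4.** *Suppose $\sigma\rho\le\eta\kappa/\log n$. Under either prior:*

*(a) $\mathbb E\|\nabla F(\bar w;Q)\|\le2\alpha$ and $\mathrm{gap}\ge\mathbb E\|G\|-3/n^2$.*

*(b) $\mathbb E\|u-\mu\|\le\eta\sigma$ and $\mathbb P(A_0^c)\le1/300$.*

*(c) Every event $A\subseteq A_0$ with $\mathbb P(A)\ge0.99$ satisfies $\mathbb E[\mathbf 1_A\langle v,\mu\rangle]\ge\sigma\rho/100$.*

*Proof.* (a) We have $F(0;\mathcal D)=0$, and $H(y)\ge ay-a^2/2$ for $|a|\le1$. Therefore $F_0\le\|\mu\|^2/(8\lambda)$. If $\|\mu\|^2\le8\sigma^2\log n$, then, using $\rho\le\sqrt k$,

$$L_1F_0\le\frac{\log n}4\Big(\sigma^2+\frac{\sigma\rho}{10\gamma}\Big)\le\frac{\log n}\eta\max\{1,\sigma\rho\}\le\kappa.$$

So $\mathcal D\in\mathcal P$ except with probability $\sqrt2/n^2$. Both claims follow, because gradients have norm at most $1$.

(b) By (3),

$$\|u-\mu\|\le4\|\nabla F(\bar w;Q)\|+\|\mathbb E_Qz-\mu\|+\gamma\,\nu(Q).$$

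The right side has expectation at most $8\alpha+n^{-1/2}+\eta\sigma/4\le\eta\sigma$. Markov's inequality then gives

$$\mathbb P(A_0^c)\le\mathbb P(\|\mu\|>19\sigma)+\mathbb P(\|u-\mu\|>\sigma)\le\frac1{361}+\eta\le\frac1{300}.$$

(c) By Cauchy–Schwarz and Lemma 3(a),

$$\mathbb E[\mathbf 1_A\|u\|]\ge\mathbb E\|\mu\|-\sigma\sqrt{\mathbb P(A^c)}-\eta\sigma\ge0.47\sigma.$$

On $A$ we have $\langle u,\mu\rangle\ge\|u\|^2-20\sigma\|u-\mu\|$. Thus $\mathbb E[\mathbf 1_A\langle u,\mu\rangle]\ge(0.47^2-20\eta)\sigma^2\ge\sigma^2/5$. Dividing by $\lambda$ gives the claim. ∎

### A.3 Proof of Theorem 2

Use the sparse prior with $k=\min\{d-1,\lfloor M/2\rfloor\}$ and $\rho=10^{-3}\sqrt k$. Then $\sigma\sqrt k\le1/\sqrt2$, so Lemma 4 applies.

*The intercept is usually small.* Let $A=A_0\cap\{|\theta|\le1/2\}$. Since $h$ is $1$-Lipschitz, (3) shows that on $A_0\setminus A$,

$$4|\partial_tF(\bar w;Q)|\ge\tfrac12-\rho\,\nu(Q).$$

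Hence $\mathbb P(A_0\setminus A)\le16\alpha+2\rho(1/\sqrt k+2\sigma)\le1/200$, and so $\mathbb P(A)\ge0.99$.

*The population differs from the prior.* Put $q(\bar w;z)=\mathbf 1_A\,h(\theta+\langle z,v\rangle)$, noting that $A$ is determined by $\bar w$. On $A$ we have $|h(\theta+y)-\theta-y|\le(|y|-\frac12)_+$ for all $y$. Let $o_j=(|v_j|-\frac12)_+$. The distribution $U$ has mean zero, so Cauchy–Schwarz gives

$$q(\bar w;\mathcal D)-q(\bar w;U)\ge\mathbf 1_A\big(\langle v,\mu\rangle-\sqrt2\,\|\mathcal D-U\|_2\,\|o\|\big).\tag{4}$$

Since $y-\frac12\le y^2/2$, on $A$ we have $o_j\le\mu_j^2/(2\lambda^2)+|u_j-\mu_j|/\lambda$. We also have $\|o\|\le\|v\|\le20\sigma/\lambda$ there. Together these give

$$\mathbf 1_A\|o\|\le\frac{\|\mu\|_4^2}{2\lambda^2}+\frac{\min\{\|u-\mu\|,20\sigma\}}\lambda.$$

By Lemma 4(b), the minimum has second moment at most $20\eta\sigma^2$. Using Cauchy–Schwarz, Lemma 3(c) and $\sigma/\lambda=\rho/20$, we obtain

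$$\sqrt2\,\mathbb E\big[\mathbf 1_A\|\mathcal D-U\|_2\|o\|\big]\le\frac{\sigma\rho}{20}\Big(\frac{\sqrt3\,\rho}{20\sqrt k}+\sqrt{40\eta}\Big)\le\frac{\sigma\rho}{200}.$$

By Lemma 4(c), the right side of (4) therefore has expectation at least $\sigma\rho/200$.

*Conclusion.* By (3) and (2),

$$4\,\mathbb E\|G\|\ge\mathbb E[q(\bar w;S)-q(\bar w;\mathcal D)]\ge\frac Mn\cdot\frac{\sigma\rho}{200}\ge\frac\rho{400\,n\sigma}.$$

Here $\rho/\sigma=\Omega(\min\{\sqrt d/\alpha,1/\alpha^2\})$. The term $3/n^2$ in Lemma 4(a) is negligible, because $n\ge\alpha^{-2}\ge10^{20}$. ∎

### A.4 Proof of Theorem 3

Use the dense prior with

$$k=d-1,\qquad\rho_0=\sqrt{\frac k{32\ell}},\qquad\rho=\min\Big\{\rho_0,\frac{\eta\kappa}{\sigma\log n}\Big\}.$$

Define the score $Y(z)=\mathbf 1_{A_0}\langle v,z-\mu\rangle$, and let $\bar Y=\mathbb E_SY$ be its sample mean. Note that $\mathbb E_{\mathcal D}Y=0$.

*The mean score is large.* Beta conjugacy gives $\mathbb E[\mu\mid S]=\frac n{M+n}\mathbb E_Sz$. Apply Lemma 2 with $T(z)=z$ and $T_0=0$, and then Lemma 4(c) with $A=A_0$. This yields

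$$\mathbb E\bar Y=\frac Mn\,\mathbb E[\mathbf 1_{A_0}\langle v,\mu\rangle]\ge\frac\rho{200\,n\sigma}.\tag{5}$$

*Each score is small.* For a fresh point $z\sim\mathcal D$, Hoeffding's inequality gives

$$\mathbb P(|Y(z)|>\tfrac14)\le2\exp\Big(-\frac k{32\rho^2}\Big)\le\frac{e^{-\varepsilon}}n.$$

If the sample point $z_i$ is replaced in the input by an independent copy, then $z_i$ is fresh for the resulting output. Privacy therefore gives $\mathbb P(|Y(z_i)|>\frac14)\le1/n+\delta\le2/n$. Define

$$Z=\mathbb E_S(|Y|-\tfrac14)_++\mathbb E_{\mathcal D}(|Y|-\tfrac14)_+.$$

Since $|Y|\le2\rho$, we have $\mathbb EZ\le6\rho/n$.

*The gradient measures the mean score.* We claim that, for every outcome,

$$\bar Y\le4\|G\|+4\|\nabla F(\bar w;Q)\|+2Z.\tag{6}$$

Outside $A_0$ the left side is zero. On $A_0$, put $b=\theta+\langle v,\mu\rangle$, so that $4\,\partial_tf(\bar w;z)=h(b+Y(z))$. There are two cases.

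- If $|b|\le\frac34$, then $|h(b+y)-b-y|\le(|y|-\frac14)_+$ for all $y$. Averaging over $S$ and over $\mathcal D$ and subtracting gives $\bar Y\le4\|G\|+Z$.
- If $|b|>\frac34$, then $4|\partial_tF(\bar w;Q)|\ge\frac34-\mathbb E_Q|Y|\ge\frac12-Z$. Since $\bar Y\le\frac14+Z$, inequality (6) holds again.

Take expectations in (6), and use (5), Lemma 4(a) and $\sigma\le1/4800$. The result is

$$\mathrm{gap}\ge\frac\rho{1600\,n\sigma}-3\alpha.$$

Substituting the values of $\rho$ and $\sigma$ gives the first claim.

For the second claim, let $Y'=(\rho_0/\rho)Y$. This is the score of a vector of norm at most $\rho_0$, so the tail bounds above apply to it. Clipping $Y'$ to $[-\frac14,\frac14]$ thus changes $\mathbb E[\mathbb E_SY'-\mathbb E_{\mathcal D}Y']$ by at most $6\rho_0/n$. Apply Lemma 1(a) to the clipped score, conditionally on $\mathcal D$. Together with (5), this gives

$$\frac{\rho_0}{200\,n\sigma}\le\frac{\varepsilon+\delta}2+\frac{6\rho_0}n.$$

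Hence $\varepsilon+\delta\ge\rho_0/(200\,n\sigma)$. ∎

### A.5 Proof of Theorem 5

Let $a_j=(e_0+e_j)/\sqrt2$ for $1\le j\le k$. The data domain consists of the points $(a_j,0)$ and $(a_j/2,1/2)$, which we index by $(j,0)$ and $(j,1)$. Write

$$u_j=\langle\bar w,a_j\rangle,\qquad h_0(y)=h(y),\qquad h_1(y)=\tfrac12h\big(\tfrac{y-1}2\big).$$

The gradient at the point $(j,b)$ is $h_b(u_j)a_j$. Define $q(\bar w;(j,b))=h_b(u_j)\in[-1,1]$. For a distribution $Q$, define $R_j(Q)=Q_{j0}h_0(u_j)+Q_{j1}h_1(u_j)$. Then

$$R_j(Q)=\sqrt2\,\partial_jF(\bar w;Q),\qquad q(\bar w;Q)=\sum_jR_j(Q)=\sqrt2\,\partial_0F(\bar w;Q).\tag{7}$$

Draw $\mathcal D$ uniformly from the probability simplex. This is the symmetric Dirichlet prior with $M=2k$.

*The residuals $R_j(\mathcal D)$ are small.* By (7), $\|R(Q)\|_1\le\sqrt{2k}\,\|\nabla F(\bar w;Q)\|$. Also $\|R(\mathcal D)-R(S)\|_1\le\|\mathcal D-S\|_1$, whose expectation is at most $\sqrt{2k/n}\le\sqrt{2k}\,\alpha$. So error $\alpha$ on either risk implies

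$$\mathbb E\|R(\mathcal D)\|_1\le2\sqrt{2k}\,\alpha\le3\cdot10^{-4}.\tag{8}$$

*Small residuals force a large derivative under $U$.* Let $\pi_j=\mathcal D_{j0}+\mathcal D_{j1}$ and $p_j=\mathcal D_{j1}/\pi_j$. Define

$$\psi=h_0+h_1,\qquad\varphi_j=(1-p_j)h_0+p_jh_1,$$

so that $R_j(\mathcal D)=\pi_j\varphi_j(u_j)$. Both functions are nondecreasing, and both are constant on $(-\infty,-1]$. On $[-1,1]$ we have $\psi(y)=(5y-1)/4$, and $\varphi_j$ is affine with slope at least $1/4$. The function $\varphi_j$ vanishes at $u_j^*=p_j/(4-3p_j)\in[0,1]$. It follows that, for every $y\in\mathbb R$,

$$\psi(u_j^*)-\psi(y)\le\min\{5|\varphi_j(y)|,\ \tfrac52\}.$$

Splitting according to whether $\pi_j\ge1/(10k)$, we get

$$\psi(u_j)\ge\psi(u_j^*)-50k\,|R_j(\mathcal D)|-\tfrac52\,\mathbf 1\{\pi_j<\tfrac1{10k}\}.$$

The variable $p_j$ is uniform on $[0,1]$. Thus $\mathbb Eu_j^*=\frac49\ln4-\frac13>0.28$, and $\mathbb E\psi(u_j^*)>0.1$. For $k\ge2$, the variable $\pi_j$ has the $\mathrm{Beta}(2,2k-2)$ law, whose density at $y$ is at most $4k^2y$. So $\mathbb P(\pi_j<\frac1{10k})\le1/50$. This also holds for $k=1$, where $\pi_1=1$.

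Now $q(\bar w;U)=\frac1{2k}\sum_j\psi(u_j)$ and $|q(\bar w;\mathcal D)|\le\|R(\mathcal D)\|_1$. Using (8),

$$\mathbb E[q(\bar w;U)-q(\bar w;\mathcal D)]\ge\frac1{40}-26\,\mathbb E\|R(\mathcal D)\|_1\ge\frac1{80}.$$

*Conclusion.* Identity (2) gives $\mathbb E[q(\bar w;\mathcal D)-q(\bar w;S)]\ge k/(40n)$. By (7), the left side is at most $\sqrt2\cdot\mathrm{gap}$. For an $(\varepsilon,\delta)$-DP algorithm, Lemma 1(a) also bounds it by $2(\varepsilon+\delta)$. ∎

## B Missing Results for the Convex Setting

### B.1 Proof of Lemma 1

Let $S^i$ be $S$ with $x_i$ replaced by an independent copy $x_i'$.

(a) Replacing $\mathcal A(S)$ by $\mathcal A(S^i)$ changes $\mathbb E\,q(\mathcal A(S);x_i)$ by at most $L\tau$. The new expectation equals $\mathbb E\,q(\bar w;\mathcal D)$. Average over $i$.

(b) Let $\bar g(w,x)=\nabla f(w;x)-\nabla F(w;\mathcal D)$, which has norm at most $2$. Let $G(w,S)=\frac1n\sum_i\bar g(w,x_i)$. The map $N(y)=y/\sqrt{\|y\|^2+1/n}$ is $\sqrt n$-Lipschitz and has norm at most $1$. It also satisfies $\|y\|\le\langle y,N(y)\rangle+n^{-1/2}$. Hence

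$$\mathbb E\|G\|\le\frac1{\sqrt n}+\frac1n\sum_i\mathbb E\big\langle\bar g(\bar w,x_i),N(G(\bar w,S))\big\rangle.$$

In the $i$th term, first replace $G(\bar w,S)$ by $G(\bar w,S^i)$. These differ by at most $2/n$, so the cost is at most $4/\sqrt n$. Next replace $\bar w$ by $\mathcal A(S^i)$ in both places. The inner product lies in $[-2,2]$, so the cost is at most $4\tau$. The resulting term has mean zero, since $x_i$ is independent of $S^i$ and $\mathcal A(S^i)$.

(c) Fix the algorithm's randomness. Let $b_i=\mathbb E_{x_i'}\,\bar g(\mathcal A(S^i),x_i)$, and let $\mathbb E_i$ denote expectation over $x_i$. The function $\bar g$ is $2$-Lipschitz in $w$, so $\|G-\frac1n\sum_ib_i\|\le2\beta$. Also $\mathbb E_ib_i=0$ and $\mathbb E\|b_i\|^2\le1$. For $i\ne j$,

$$\mathbb E\langle b_i,b_j\rangle=\mathbb E\langle b_i-\mathbb E_jb_i,\ b_j-\mathbb E_ib_j\rangle\le4\beta^2.$$

Thus $\mathbb E\|\frac1n\sum_ib_i\|^2\le1/n+4\beta^2$, and the claim follows. ∎

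### B.2 Proof of Theorem 1

Set $\lambda_1=\alpha^2/(64\kappa)$, so that $\lambda_K\ge1$. Set $s^2=\alpha^2/(128Kd)$ and $m_0=\lceil128K/\alpha^2\rceil$. The assumption on $\alpha$ gives $Km_0\le n$. Choose the batches as follows.

| | Empirical target | Population target |
|---|---|---|
| Large batches | $B_j=S$ | Disjoint batches of size $\lfloor n/K\rfloor$ |
| Small batches | $m_0$ independent uniform draws from $S$ per batch | Random disjoint batches of size $m_0$ |

We use one property of proximal points. Let $\Phi,\Psi$ be convex and differentiable. Let $p$ minimize $\Phi+\frac\lambda2\|\cdot-w\|^2$, and let $p'$ minimize $\Psi+\frac\lambda2\|\cdot-w'\|^2$. The second objective is $\lambda$-strongly convex, and its gradient at $p$ is $\nabla\Psi(p)-\nabla\Phi(p)+\lambda(w-w')$. Therefore

$$\|p-p'\|\le\|w-w'\|+\frac1\lambda\|\nabla\Phi(p)-\nabla\Psi(p)\|.\tag{9}$$

*Accuracy.* Let $\Phi$ be the target risk, and let $p_j$ minimize $\Phi+\frac{\lambda_j}2\|\cdot-w_{j-1}\|^2$. Define

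$$g_j=\nabla\Phi(p_j)=\lambda_j(w_{j-1}-p_j),\qquad\zeta_j=\lambda_j(w_j-p_j).$$

Either $F(\cdot;B_j)=\Phi$, or, given the past, $B_j$ consists of at least $m_0$ independent draws from the distribution defining $\Phi$. For the empirical target we condition on $S$ in this statement. By (9),

$$\mathbb E\|\zeta_j\|^2\le\frac1{m_0}+s^2d\le\frac{\alpha^2}{64K}.$$

Since $p_{j+1}-p_j=(2\zeta_j-g_{j+1})/\lambda_{j+1}$, monotonicity of $\nabla\Phi$ gives $\langle g_{j+1}-g_j,\,2\zeta_j-g_{j+1}\rangle\ge0$. With $\Delta=g_{j+1}-g_j$, it follows that

$$\|g_{j+1}\|^2-\|g_j\|^2=2\langle\Delta,g_{j+1}\rangle-\|\Delta\|^2\le4\langle\Delta,\zeta_j\rangle-\|\Delta\|^2\le4\|\zeta_j\|^2.$$

For the population target, $\frac{\lambda_1}2\|p_1\|^2\le\kappa$, so $\|g_1\|^2\le2\lambda_1\kappa$. For the empirical target, comparing $p_1$ with the population proximal point through (9) gives $\mathbb E\|g_1\|^2\le4\lambda_1\kappa+2/n$. In both cases,

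$$\mathbb E\|g_K\|^2\le\frac{\alpha^2}{16}+\frac2n+\frac{\alpha^2}{16}\le\frac{\alpha^2}4.$$

By smoothness and $\lambda_K\ge1$, we conclude that $\mathbb E\|\nabla\Phi(w_K)\|\le\mathbb E\|g_K\|+\mathbb E\|\zeta_K\|\le\alpha$.

*Large batches.* By (9), changing one point of $B_j$ moves the $j$th minimizer by at most $2/(\lambda_j|B_j|)$. So step $j$ is $\frac2{|B_j|^2s^2}$-zCDP with respect to the points of $B_j$. A point enters all $K$ steps for the empirical target, and at most one step for the population target. In both cases the algorithm is $\omega$-zCDP with

$$\omega\le\frac{8K^2}{n^2s^2}=\frac{1024\,K^3d}{n^2\alpha^2}.$$

This proves the privacy claim. By Lemma 1(b), it also gives $\mathrm{gap}=O\big(n^{-1/2}+K^{3/2}\sqrt d/(n\alpha)\big)$.

Next, run the algorithm on neighboring datasets with the same noise. By (9) and induction, the outputs differ by at most $4K/(n\lambda_1)$. Lemma 1(c) gives $\mathrm{gap}=O\big(n^{-1/2}+K\kappa/(n\alpha^2)\big)$.

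*Small batches.* Any given position of $S$ is read with probability at most $Km_0/n$. The algorithm is therefore $(Km_0/n)$-TV-stable, and Lemma 1(b) gives $\mathrm{gap}=O\big(n^{-1/2}+K^2/(n\alpha^2)\big)$. ∎

### B.3 Proof of Corollary 1

For the upper bounds, apply Theorem 1 with $\alpha$ equal to the stated rate times a sufficiently large polylogarithmic factor, and use (1). The private bound uses large batches. The non-private bound uses the better of the two settings. If this value of $\alpha$ exceeds $1$, any fixed output suffices.

For the lower bounds, suppose that joint error $\alpha\in[n^{-1/2},c]$ is achievable on every convex problem. By (1), the gap is then at most $2\alpha$. Theorem 2 gives $\alpha=\Omega(\min\{d^{1/4}/\sqrt n,\,n^{-1/3}\})$. For private algorithms, the two inequalities of Theorem 3 give

$$\alpha=\Omega\Big(\min\Big\{\frac{(d/\ell)^{1/4}}{\sqrt n},\Big(\frac\kappa{n\log n}\Big)^{1/3}\Big\}\Big)\qquad\text{and}\qquad\alpha=\Omega\Big(\frac{\sqrt{d/\ell}}{n\varepsilon}\Big).$$

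The restriction $\alpha\ge n^{-1/2}$ costs only a constant factor. Indeed, every algorithm has population error $\Omega(n^{-1/2})$ on a one-dimensional convex problem with $L_1F_0\le1$ [ABG+23, Appendix A.2]. ∎

## C Missing Results for Generalized Linear Models

**Proof of Theorem 4.** Let $g_t=\nabla F(w_t;S)$. Smoothness of the functions $\phi_y$ gives

$$F(w_{t+1};S)\le F(w_t;S)-\langle g_t,g_t+\xi_t\rangle+\frac1{2n}\sum_{i=1}^n\langle x_i,g_t+\xi_t\rangle^2.$$

Since $\|x_i\|\le1$, the expectation of the right side over $\xi_t$ is at most $F(w_t;S)-\frac12\|g_t\|^2+\frac{\alpha^2}4$. Summing over $t$, and using $F\ge0$ and $F(0;S)\le1$, we obtain

$$\mathbb E\|\nabla F(\bar w;S)\|^2\le\frac2T+\frac{\alpha^2}2\le\alpha^2.$$

Each gradient has sensitivity $2/n$, so the algorithm is $\omega$-zCDP with $\omega=4T/(n^2\alpha^2)\le20/(n^2\alpha^4)$. This gives the privacy claim. It also gives TV-stability with $\tau\le\sqrt{10}/(n\alpha^2)$, and Lemma 1(b) bounds the gap. ∎

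**Proof of Corollary 2.** For the non-private upper bound, apply Theorem 4 and (1) with $\alpha=n^{-1/3}$. For the private upper bound, add $C\log^{1/4}(1/\delta)/\sqrt{n\varepsilon}$ to this value of $\alpha$. If the result exceeds $1$, any fixed output suffices.

For the lower bounds, suppose that joint error $\alpha\in[n^{-1/2},10^{-4}]$ is achievable for Huber regression in every dimension. Apply Theorem 5 with $k=\lfloor10^{-8}\alpha^{-2}\rfloor$. By (1) we have $2\alpha\ge k/(60n)$, so $\alpha=\Omega(n^{-1/3})$. For large $n$ this also excludes every $\alpha<n^{-1/2}$. For a private algorithm we have in addition $2\varepsilon\ge k/(80n)$, so $\alpha=\Omega((n\varepsilon)^{-1/2})$. The Huber loss is convex, so both lower bounds hold for convex GLMs. ∎
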